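# An Infeasible Interior-Point Algorithm with Polylogarithmic Dependence on the Handicap for Horizontal Linear Complementarity Problems with One Negative Direction

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $P_*(\kappa)$ horizontal linear complementarity problems that have a solution within known bounds. Published general iteration bounds grow at least like $\sqrt\kappa$. Suppose that we are given $k$ successive rank-one modifications of the data, each yielding a sufficient pair, together with upper bounds on the handicaps. We present an infeasible interior-point algorithm whose iteration bound contains the square root of the last handicap only. The other handicaps enter through $k+1$ logarithmic factors. If the form $x^Ts$ has at most one negative direction on the null space of the constraints, a suitable modification can be computed, and the bound is $\sqrt n$ times two logarithms. Within this class, feasible path-following can need exponentially many steps, and the optimized handicap can be exponentially large. Without such structure, our bound still grows like $\sqrt\kappa$.

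**Keywords** Horizontal linear complementarity problem · Infeasible interior-point methods · Handicap · Rank-one modification · Complexity analysis

## 1 Introduction

Kojima et al. [1] introduced the $P_*(\kappa)$ linear complementarity problem (LCP) and analyzed interior-point methods (IPMs) for it. The least admissible $\kappa$ is called the handicap, and Väliaho [2] showed that it is finite exactly for the sufficient matrices. Miao [3] gave a predictor–corrector method that halves the gap in $O((1+\kappa)\sqrt n)$ iterations. Potra and Sheng [4] treated infeasible starting points. Kheirfam [5] carried the full-Newton step infeasible IPM of Roos [6] over to the horizontal LCP (HLCP). Theorem 4.1 of [5] bounds the number of inner iterations by

$$O\Big(n(1+\kappa)^2\,\log\log(6+12\kappa)\,\log\frac{\Theta}{\epsilon}\Big),$$

where $\Theta$ is the larger of the initial gap and the initial residual norm. The order $n(1+\kappa)^2$ is still the best reported for methods of that type [7]. Recently, Ma, Végh and Vladu [8] proved that $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ Newton steps halve the gap of a standard LCP. The handicap can be exponential in $n$ [9], so none of these bounds is polynomial in the input length. E.-Nagy and Végh [10] showed that its logarithm is polynomially bounded. They also gave an algorithm governed by the optimized handicap, the least one obtainable by scaling rows.

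Our aim is to replace $\kappa$ by the handicap of a different pair of matrices. Let $k$ given rank-one modifications lead from the original pair through pairs with handicaps at most $\kappa_0=\kappa,\kappa_1,\dots,\kappa_k$. Under the solvability assumption of [5], we find an $\epsilon$-solution in

$$O\Big(\sqrt{n(1+\kappa_k)}\,(9\log_2\Gamma)^k\log\frac{\Gamma\Theta}{\epsilon}\Big),\qquad \Gamma:=512\,n^2\prod_{j=0}^k(2+8\kappa_j), \tag{1}$$

inner iterations, each of which solves one linear system of order $4n$. The choice $k=0$ is always available and gives the factor $\sqrt{n(1+\kappa)}$. The main point is the case $k\ge1$. For a standard LCP with a sufficient matrix $M$ such that $M+M^T$ has one negative eigenvalue, we can take $k=1$ and $\kappa_1=0$, so no power of $\kappa$ remains. This class contains Csizmadia's matrices, whose handicap is exponential [9].

Several ingredients come from earlier work. Bisection over a scalar that absorbs a rank-one term was used for rank-one games by Adsul et al. [11], and nested bisection is a known tool for contraction maps [12]. Our perturbed problem is a variant of the artificial problem of [1]. The inner method follows targets as in [13] and controls the centrality errors by a separable potential, as in [14]. What we add is a way to merge the two ends of a bisection, and to restart it after rescaling, so that all handicaps but the last affect only the required precision.

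Section 2 presents the feasible method used as a subroutine. Section 3 describes the infeasible algorithm. Section 4 proves (1), treats the case of one negative direction and gives two examples. Section 5 contains concluding remarks.

## 2 Feasible Target-Following Interior-Point Method

In this section the problem has order $m$. Products and quotients of vectors are componentwise, $e$ is the all-ones vector, and $a^\pm:=\max\{\pm a,0\}$. Computations are in exact real arithmetic.

### 2.1 The $P_*(\kappa)$-HLCP and Its Basic Inequalities

For $Q,R\in\mathbb R^{m\times m}$ and $q\in\mathbb R^m$, consider

$$\text{(P)}\qquad Qx+Rs=q,\qquad x^Ts=0,\qquad (x,s)\ge0 .$$

We call $(Q,R)$ a $P_*(\kappa)$-pair if $Qu+Rw=0$ implies $u^Tw\ge-4\kappa\sum_i(u_iw_i)^+$. A pair is sufficient if this holds for some $\kappa\geq 0$. We write $K:=\sqrt{1+4\kappa}$. The property is preserved by the substitution $(x,s)\mapsto(Dx,cD^{-1}s)$, where $D$ is positive diagonal and $c>0$.

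A nonnegative solution of $Qx+Rs=q$ is called feasible, and a positive one strictly feasible. Its gap is $x^Ts$.

The first two parts of the next lemma are standard [1]. The third is a form of Väliaho's theorem on transposition [15].

**Lemma 2.1** *Let $(Q,R)$ be a $P_*(\kappa)$-pair.*

(i) *The matrix $Q-R$ is nonsingular, and $Qx+Rs=q$ is equivalent to*

$$x-s=A(x+s)+b,\qquad A:=-(Q-R)^{-1}(Q+R),\quad b:=2(Q-R)^{-1}q. \tag{2}$$

*Moreover, $\|A\|\le K$.*

(ii) *If $(x,s)$ and $(x',s')$ are feasible, then $x^Ts'+x'^Ts\le K^2(x^Ts+x'^Ts')$.*

(iii) *If $a=Q^Tp$ and $c=R^Tp$ for some $p$, then $\sum_i(a_ic_i)^+\le K^2\sum_i(a_ic_i)^-$.*

*Proof* (i) If $Qu+Rw=0$, then $4(u_iw_i)^+\le(u_i+w_i)^2$ gives

$$\|u-w\|^2=\|u+w\|^2-4u^Tw\le K^2\|u+w\|^2 .$$

Taking $w=-u$ shows that $Q-R$ is nonsingular. The other claims follow.

(ii) Put $G:=x^Ts+x'^Ts'$. Since $(x_i-x_i')(s_i-s_i')\le x_is_i+x_i's_i'$, we have

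$$G-x^Ts'-x'^Ts=(x-x')^T(s-s')\ge-4\kappa G .$$

(iii) Fix $\eta>0$. After a diagonal scaling, which leaves each $a_ic_i$ unchanged, we may assume that $|a_i|=|c_i|$ where $a_ic_i\ne0$, and that $|a_i|,|c_i|\le\eta$ elsewhere. Let $r_i:=a_i$ if $a_ic_i>0$, and $r_i:=0$ otherwise.

By (i), there are $u,w$ with $Qu+Rw=0$ and $u+w=r$, and the norms of $u$, $w$ and $u-w$ are at most $K\|r\|$. Hence

$$0=a^Tu+c^Tw\ge\|r\|^2-K\|r\|\Big(\sum_i(a_ic_i)^-\Big)^{1/2}-2\eta\sqrt m\,K\|r\| .$$

Since $\|r\|^2=\sum_i(a_ic_i)^+$, letting $\eta\to0$ proves the claim. □

### 2.2 The Proximity Measure and Its Properties

Each product $x_is_i$ has its own target $\mu_i>0$. Put

$$\sigma_i:=\log\frac{x_is_i}{\mu_i},\qquad \psi(\sigma):=-|\sigma|-\log(1-|\sigma|),\qquad \Psi:=\sum_i\psi(\sigma_i)\ge0 .$$

We maintain $|\sigma_i|<1$, so that $\mu_i/3<x_is_i<3\mu_i$. With $\delta_i:=1-|\sigma_i|$ and $g_i:=\psi'(\sigma_i)=\sigma_i/\delta_i$, we have $1/\delta_i=1+|g_i|$.

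**Lemma 2.2** *If $|h|\le\delta_i/2$, then $|\sigma_i+h|<1$ and*

$$\psi(\sigma_i+h)\le\psi(\sigma_i)+g_ih+h^2/\delta_i^2 .$$

*Proof* The first claim is clear. For $0\le\tau\le1$ we have $\psi''(\sigma_i+\tau h)\le(\delta_i-\tau|h|)^{-2}$. With $r:=|h|/\delta_i\le1/2$, the Taylor remainder is therefore at most $-r-\log(1-r)\le r^2$. □

### 2.3 The Search Direction

The scaled direction $(d_x,d_s)$ and a multiplier $p$ are defined by

$$Q(xd_x)+R(sd_s)=0,\qquad g+\delta^{-2}d_x=x\,Q^Tp,\qquad g+\delta^{-2}d_s=s\,R^Tp. \tag{3}$$

Since $[Q\ R]$ has full row rank, eliminating $d_x$ and $d_s$ leaves a positive definite system of order $m$. Solving it counts as one *inner iteration*. Put

$$r_i:=\frac{\sqrt{[d_x]_i^2+[d_s]_i^2}}{\delta_i},\qquad\lambda:=\|r\| .$$

Taking inner products of the last two equations in (3) with $d_x$ and $d_s$ and adding, we obtain $g^T(d_x+d_s)=-\lambda^2$.

### 2.4 The Feasible Algorithm

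Let $\theta:=1/(12K\sqrt m)$. The targets start at $\mu_i:=x_is_i$. Let $\mu_{\min}$ and $\mu_{\max}$ be their extreme initial values, and let $\underline\mu$ be their current minimum.

An update first has the form

$$\mu_i:=\max\{\mu_i,\ \min\{\underline\mu\exp\theta,\ \mu_{\max}\}\},\qquad i=1,\dots,m.$$

Once all targets equal $\mu_{\max}$, the updates become $\mu_i:=\max\{\mu_i\exp(-\theta),\mu^*\}$.

> **Algorithm 1**: A feasible target-following IPM.
>
> **Input**: a strictly feasible $(x,s)$; a final target $0<\mu^*\le\mu_{\max}$.
>
> **while** some $\mu_i\ne\mu^*$ **do**
>
> - solve (3);
> - **if** $\lambda>1/4$ **then** $(x,s):=(x,s)+\frac1{32\lambda}(xd_x,sd_s)$;
> - **else** update the targets;
>
> **endwhile**

### 2.5 Some Properties of the Step

**Lemma 2.3** *If $\lambda>1/4$, then the step preserves strict feasibility and the inequalities $|\sigma_i|<1$, and it decreases $\Psi$ by at least $1/256$.*

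*Proof* Let $\alpha:=1/(32\lambda)$, so that $\alpha\|r\|=1/32$. The components of $\alpha d_x$ and $\alpha d_s$ are at most $1/32$ in absolute value, which gives strict feasibility. The change of $\sigma_i$ is

$$h_i=\log(1+\alpha[d_x]_i)+\log(1+\alpha[d_s]_i).$$

Since $|\log(1+a)-a|\le a^2$ for $|a|\le1/2$,

$$|h_i-\alpha[d_x+d_s]_i|\le(\alpha r_i\delta_i)^2,\qquad |h_i|\le\sqrt3\,\alpha r_i\delta_i\le\delta_i/2 .$$

By Lemma 2.2 and $|g_i|\delta_i^2\le1$, the change of $\Psi$ is at most

$$-\alpha\lambda^2+4\alpha^2\lambda^2=-\frac{\lambda}{32}+\frac1{256}\le-\frac1{256}.\qquad\square$$

**Lemma 2.4** *Let $I:=\{i:\mu_i\le2\underline\mu\}$. If $\lambda\le1/4$, then $\|g_I\|\le5K$.*

*Proof* Put $a:=g+\delta^{-2}d_x$ and $c:=g+\delta^{-2}d_s$. Both $a_i$ and $c_i$ differ from $g_i$ by at most $r_i(1+|g_i|)\le r_i+|g_i|/4$. Let $J:=\{i:|g_i|\ge4r_i\}$.

For $i\in J$ this difference is at most $|g_i|/2$, so $a_ic_i\ge g_i^2/4$. For $i\notin J$ it is at most $2r_i$, so $a_ic_i\ge-(a_i-c_i)^2/4\ge-4r_i^2$. By (3), Lemma 2.1(iii) applies to $a/x$ and $c/s$, and it gives

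$$\sum_{i\in J}\frac{g_i^2}{4x_is_i}\le K^2\sum_{i\notin J}\frac{4r_i^2}{x_is_i}\le\frac{3K^2}{4\underline\mu}.$$

Since $x_is_i\le6\underline\mu$ on $I$, we get $\sum_{I\cap J}g_i^2\le18K^2$. Finally, $\sum_{i\notin J}g_i^2\le16\lambda^2\le1$. □

**Theorem 2.1** *For a $P_*(\kappa)$-pair, Algorithm 1 returns a strictly feasible point with $\mu^*/3<x_is_i<3\mu^*$ for all $i$, after at most*

$$257\Big(2+12K\sqrt m\,\log\frac{\mu_{\max}^2}{\mu_{\min}\,\mu^*}\Big)$$

*inner iterations.*

*Proof* The expression in parentheses bounds the number of target updates. An update changes $\sigma_i$ only for $i\in I$, and by at most $\theta$. By Lemma 2.4, $\theta/\delta_i\le6K\theta\le1/2$ for these $i$. Lemma 2.2 shows that the inequalities $|\sigma_i|<1$ persist and that $\Psi$ grows by at most

$$5K\theta\sqrt m+\theta^2(\sqrt m+5K)^2\le\frac5{12}+\frac14<1 .$$

Initially $\Psi=0$, and always $\Psi\ge0$. By Lemma 2.3, the total number of steps is at most 256 times the number of updates. □

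## 3 Infeasible Interior-Point Method

From now on (P) has order $n$. We assume that it has a solution with

$$\|x^*\|_\infty\le\rho_p,\qquad\|s^*\|_\infty\le\rho_d, \tag{4}$$

where $\rho_p,\rho_d>0$ are known. Put

$$(x^0,s^0):=(\rho_pe,\rho_de),\qquad r^0:=q-Qx^0-Rs^0,\qquad\Theta:=\max\{(x^0)^Ts^0,\|r^0\|\}.$$

An $\epsilon$-solution is a pair $(x,s)\ge0$ with $x^Ts\le\epsilon$ and $\|q-Qx-Rs\|\le\epsilon$. We assume $0<\epsilon\le\Theta$, since otherwise $(x^0,s^0)$ already qualifies.

A *chain of length $k$* is a sequence $(Q,R)=(Q_0,R_0),\dots,(Q_k,R_k)$ such that $(Q_j,R_j)$ is a $P_*(\kappa_j)$-pair and

$$\operatorname{rank}\big([Q_j\ R_j]-[Q_{j+1}\ R_{j+1}]\big)\le1,\qquad 0\le j<k.$$

The chain and the numbers $\kappa_j$ are part of the input. Let $K_j:=\sqrt{1+4\kappa_j}$, let $\Gamma$ be as in (1), and define

$$\gamma_k:=36n,\qquad\gamma_j:=2K_{j+1}^2\gamma_{j+1}\quad(0\le j<k).$$

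Since $\Gamma=512n^2\prod_j2K_j^2$ and $\sum_jK_j\le\prod_j2K_j^2$, we have

$$\Gamma\ge1024K_0^2,\qquad\sqrt{2n}\sum_{j=0}^kK_j\le\frac\Gamma{256},\qquad\gamma_j\le\frac\Gamma{16}. \tag{5}$$

### 3.1 The Perturbed Problem

To an HLCP of order $m$ and a number $\Omega\ge2$ we associate the equations

$$Q(x-y)+R(s-y)=q,\qquad x+s-2y+t=\Omega e. \tag{6}$$

They define an HLCP of order $2m$ in which $(x,y)$ is complementary to $(s,t)$. We write its points as $z=(x,y;s,t)$ and put $\xi(z):=x+s-2y$. In the notation of (2), the equations read

$$x-s=A\xi+b,\qquad t=\Omega e-\xi. \tag{7}$$

**Lemma 3.1** *Let $(Q,R)$ be a $P_*(\kappa)$-pair.*

(i) *The pair defining (6) is $P_*(\kappa)$. A rank-one change of $[Q\ R]$ changes the coefficient matrix of (6) by rank one.*

(ii) *If $\beta>0$ and $\beta\ge\|b\|_\infty$, then the following point is strictly feasible:*

$$x=\beta e+b/2,\qquad y=\beta e,\qquad s=\beta e-b/2,\qquad t=\Omega e. \tag{8}$$

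(iii) *Every feasible point with gap at most 1 satisfies $\|\xi\|_\infty\le\Omega$.*

*Proof* (i) For a solution of the homogeneous equations, put $u:=x-y$ and $w:=s-y$. Then $Qu+Rw=0$ and $x_is_i+y_it_i=u_iw_i+y_i^2$. Therefore

$$x^Ts+y^Tt\ge u^Tw\ge-4\kappa\sum_i(u_iw_i)^+\ge-4\kappa\sum_i\big((x_is_i)^++(y_it_i)^+\big).$$

The first block row of (6) is $[Q\ R]$ times a fixed matrix of full row rank, and the second is fixed. This proves the claim on the rank.

(ii) The point is positive and satisfies (7) with $\xi=0$.

(iii) From $t\ge0$ we get $\xi\le\Omega e$. If $\xi_i<0$, then $t_i>\Omega$. Hence $y_i<1/\Omega$ and $\xi_i\ge-2y_i>-1$. □

Let $(\bar{\rm P})$ be problem (6) for the data $(\rho_pQ,\rho_dR,q)$ and $\Omega=2$. It has order $2n$. By Lemma 3.1(i), applying this construction to each $(Q_j,R_j)$ gives a chain for $(\bar{\rm P})$ with the same numbers $\kappa_j$.

### 3.2 An Iteration of the Algorithm

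#### 3.2.1 The Main Iteration

The algorithm maintains a scalar $\mu>0$ and a point $(\bar x,\bar s)\in\mathbb R^{2n}\times\mathbb R^{2n}$ such that

$$(\bar x,\bar s)\text{ is strictly feasible for }(\bar{\rm P}),\qquad\bar x\bar s\ge\mu e,\qquad\bar x^T\bar s\le\Gamma\mu. \tag{9}$$

A main iteration begins with a *scaling step*. Let $D:=\operatorname{diag}\sqrt{\bar x/\bar s}$, and write the variables of $(\bar{\rm P})$ as $\sqrt\mu\,(Dx,D^{-1}s)$. The current point becomes $(v,v)$, where

$$v:=\sqrt{\bar x\bar s/\mu}\ \ge e,\qquad\|v\|^2\le\Gamma .$$

Let $A_0,\dots,A_k$ be the matrices (2) of the scaled chain. The scaled equations of $(\bar{\rm P})$ are $x-s=A_0(x+s)+b$ with $b=-2A_0v$.

The null spaces of two consecutive pairs share a subspace of dimension at least $2n-1$, and the map $(x,s)\mapsto x+s$ is injective on it. Hence $A_j-A_{j+1}$ has rank at most one. By Lemma 2.1(i), we can write

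$$A_j=A_{j+1}+c_ja_j^T,\qquad\|a_j\|=1,\qquad\|c_j\|\le K_j+K_{j+1}. \tag{10}$$

These bounds do not depend on $D$ or $\mu$. This is why the same precision suffices in every main iteration.

For $b'\in\mathbb R^{2n}$, let ${\rm P}_j(b')$ denote problem (7) with matrix $A_j$, right-hand side $b'$ and $\Omega=\Gamma^2$. It is a $P_*(\kappa_j)$-HLCP of order $4n$.

The *bisection step*, described below, returns an approximate solution $(x,y;s,t)$ of ${\rm P}_0(b)$. With $\alpha:=1/(8\Gamma^2)$, we then put

$$\hat x:=(1-\alpha)(x-y)+\alpha v,\qquad\hat s:=(1-\alpha)(s-y)+\alpha v, \tag{11}$$

and update, in this order,

$$(\bar x,\bar s):=\sqrt\mu\,(D\hat x,D^{-1}\hat s),\qquad\mu:=\frac{\mu}{4\Gamma}. \tag{12}$$

#### 3.2.2 The Bisection Step

Put $T:=\Gamma^2\sqrt{2n}$. We define a procedure ${\rm Solve}(j,b')$ recursively.

For $j=k$, it applies Algorithm 1 to ${\rm P}_k(b')$ with $\mu^*=3/\Gamma$, starting from (8) with $\beta=\Gamma^3$.

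For $j<k$, to *evaluate* a number $\tau\in[-T,T]$ means to compute

$$z:={\rm Solve}(j+1,\,b'+\tau c_j),\qquad f:=a_j^T\xi(z)-\tau .$$

The procedure has three parts.

1. Evaluate $\tau_1:=-T$ and $\tau_2:=T$, obtaining $(z_1,f_1)$ and $(z_2,f_2)$.
2. Repeat $\lceil8\log_2\Gamma\rceil$ times: evaluate the midpoint $\tau$ of $[\tau_1,\tau_2]$. If $f\ge0$, replace $(\tau_1,z_1,f_1)$ by $(\tau,z,f)$. Otherwise replace $(\tau_2,z_2,f_2)$.
3. Choose $\omega\in[0,1]$ with $(1-\omega)f_1+\omega f_2=0$, and return $(1-\omega)z_1+\omega z_2$.

The computed value $f$ need not be continuous or monotone in $\tau$, and $z_1$ and $z_2$ need not be close to each other.

### 3.3 Generic Infeasible Interior-Point Algorithm

> **Algorithm 2**: An infeasible IPM with nested bisection.
>
> **Input**: accuracy $\epsilon$; bounds $\rho_p,\rho_d$; a chain with parameters $\kappa_0,\dots,\kappa_k$.
>
> Let $(\bar x,\bar s)$ be the point (8) for $(\bar{\rm P})$ with $\beta:=2K_0\sqrt n$, and let $\mu:=\beta$.
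>
> **while** $6\Gamma^2\mu\,\Theta>\epsilon$ **do**
>
> - scaling step: compute $v$, $b$ and the data in (10);
> - bisection step: call ${\rm Solve}(0,b)$;
> - update $(\bar x,\bar s)$ and $\mu$ by (11) and (12);
>
> **endwhile**
>
> Write $\bar x=(x,y)$ and $\bar s=(s,t)$, and let $\nu:=\Gamma^2\mu$.
>
> **Output**: $\rho_p\big((1-\nu)(x-y)+\nu e\big)$ and $\rho_d\big((1-\nu)(s-y)+\nu e\big)$.

## 4 Analysis of the Method

### 4.1 Effect of the Bisection Step

Assume that (9) holds at the start of a main iteration. Then $\|b\|\le2K_0\sqrt\Gamma\le\Gamma$. By (5) and (10), every right-hand side arising in the recursion satisfies

$$\|b'\|\le\Gamma+T\sum_{j<k}\|c_j\|\le\Gamma+\frac{\Gamma^3}{128}\le\frac{\Gamma^3}{64}. \tag{13}$$

**Lemma 4.1** *If (13) holds and $z$ is feasible for ${\rm P}_j(b')$ with gap at most 1, then $\|\xi(z)\|\le T$ and $\|x+s+t\|\le\Gamma^3$.*

*Proof* The first bound follows from Lemma 3.1(iii). By (5) and (7),

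$$\|x-s\|\le K_jT+\|b'\|\le\frac{\Gamma^3}{32},\qquad\|t\|\le2T\le\frac{\Gamma^3}{128}.$$

Moreover, $\|x+s\|^2=\|x-s\|^2+4x^Ts$ gives $\|x+s\|\le\|x-s\|+2$. Adding these bounds proves the lemma. □

**Lemma 4.2** *Every call ${\rm Solve}(j,b')$ returns a strictly feasible point of ${\rm P}_j(b')$ whose $4n$ products are at least $1/\Gamma$ and whose gap is at most $\gamma_j/\Gamma$.*

*Proof* We use downward induction on $j$. For $j=k$, the starting point is strictly feasible by (13) and Lemma 3.1(ii). By Theorem 2.1, the final products lie between $1/\Gamma$ and $9/\Gamma$. The gap is thus at most $36n/\Gamma$.

Let $j<k$. By induction and (5), Lemma 4.1 applies to every evaluated point. Hence $|a_j^T\xi(z)|\le T$, so initially $f_1\ge0\ge f_2$. The bisection preserves these signs, and therefore $\omega$ exists.

Let $z$ be the returned point, and put $\tau:=(1-\omega)\tau_1+\omega\tau_2$. By linearity, $z$ is strictly feasible for ${\rm P}_{j+1}(b'+\tau c_j)$. The choice of $\omega$ gives $\tau=a_j^T\xi(z)$. Thus, by (10),

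$$x-s=A_{j+1}\xi+b'+c_ja_j^T\xi=A_j\xi+b' ,$$

and $z$ is strictly feasible for ${\rm P}_j(b')$. The geometric mean is concave, so all products of $z$ are at least $1/\Gamma$.

It remains to bound the gap. Since $2T\le\Gamma^3$, the final interval has length at most $\Gamma^{-5}$. Therefore $h:=(\tau_2-\tau_1)c_j$ satisfies $\|h\|\le\Gamma^{-4}$. Consider

$$\tilde z:=z_1+\big(h^+,\tfrac12|h|;\ h^-,0\big)\ \ge z_1 .$$

This correction leaves $\xi$ and $t$ unchanged and adds $h$ to $x-s$. Hence $\tilde z$ and $z_2$ are feasible for the same problem ${\rm P}_{j+1}(b'+\tau_2c_j)$. Since $h^+h^-=0$, Lemma 4.1 shows that the gap of $\tilde z$ exceeds that of $z_1$ by at most $\|h\|\Gamma^3\le1/\Gamma$.

Write $\langle z,z'\rangle:=x^Ts'+x'^Ts+y^Tt'+y'^Tt$. Lemma 2.1(ii) gives

$$\langle z_1,z_2\rangle\le\langle\tilde z,z_2\rangle\le K_{j+1}^2\,\frac{2\gamma_{j+1}+1}\Gamma\le\frac{3K_{j+1}^2\gamma_{j+1}}\Gamma .$$

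Consequently, the gap of $z$ is at most

$$\big((1-\omega)^2+\omega^2\big)\frac{\gamma_{j+1}}\Gamma+\omega(1-\omega)\langle z_1,z_2\rangle\le\Big(1+\frac34K_{j+1}^2\Big)\frac{\gamma_{j+1}}\Gamma\le\frac{\gamma_j}\Gamma .\qquad\square$$

### 4.2 Effect of a Main Iteration

**Lemma 4.3** *Condition (9) holds initially and after every main iteration.*

*Proof* Put $u^*:=x^*/\rho_p$ and $w^*:=s^*/\rho_d$. By (4) and complementarity,

$$|u^*-w^*|=u^*+w^*\le e. \tag{14}$$

Applying (2) to $(\rho_pQ,\rho_dR,q)$ at $(u^*,w^*)$ shows that the corresponding vector $b$ has norm at most $(1+K_0)\sqrt n\le\beta$. So the initial point is strictly feasible. Its products lie in $[\beta,\beta^2]$, because $\beta\ge2$. Its gap is at most $2n\beta^2\le\Gamma\beta$. This proves (9) at the start.

Now assume (9), and let $(x,y;s,t):={\rm Solve}(0,b)$. By Lemma 4.2 and (5), its gap is at most $1/16$. The point $(v,0;\,v,\Gamma^2e-2v)$ is also feasible for ${\rm P}_0(b)$, with gap at most $\Gamma$. Lemma 2.1(ii) therefore yields

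$$v^T(x+s)\le K_0^2(\Gamma+1)\le\Gamma^2/2 .$$

Since $v\ge e$, it follows that $t=\Gamma^2e+2y-x-s\ge\frac12\Gamma^2e$. From $y_it_i\le1/16$ we obtain $y\le\alpha e\le\alpha v$.

Both $(x-y,s-y)$ and $(v,v)$ satisfy the scaled equations of $(\bar{\rm P})$, and hence so does $(\hat x,\hat s)$. Moreover,

$$(1-\alpha)x\le\hat x\le x+\alpha v,\qquad(1-\alpha)s\le\hat s\le s+\alpha v .$$

Thus $(\hat x,\hat s)>0$, every product $\hat x_i\hat s_i$ is at least $1/(4\Gamma)$, and

$$\hat x^T\hat s\le\frac1{16}+\frac{\alpha\Gamma^2}2+\alpha^2\Gamma\le\frac14 .$$

After the update (12), these statements are exactly (9). □

**Lemma 4.4** *The output of Algorithm 2 is an $\epsilon$-solution of* (P).

*Proof* At termination $6\nu\Theta\le\epsilon$, so $\nu\le1/6$. The point $(u^*,0;\,w^*,2e-u^*-w^*)$ is feasible for $(\bar{\rm P})$ with gap zero. By (14), its last block is at least $e$. Lemma 2.1(ii) and (9) give

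$$e^Ty\le K_0^2\Gamma\mu\le\nu .$$

Hence the output is nonnegative. By (6), its residual is $\nu r^0$. Also $x+s\le2e+2y\le4e$ and $x^Ts\le\nu$. The gap of the output is therefore at most

$$\rho_p\rho_d\,(x+\nu e)^T(s+\nu e)\le\rho_p\rho_d(\nu+4n\nu+n\nu^2)\le6\nu\,(x^0)^Ts^0\le\epsilon .\qquad\square$$

### 4.3 Iteration Bound

**Theorem 4.1** *Suppose that* (P) *has a solution satisfying (4), and that a chain of length $k\ge0$ with parameters $\kappa_0,\dots,\kappa_k$ is given. Let $\Gamma=512n^2\prod_{j=0}^k(2+8\kappa_j)$ and $0<\epsilon\le\Theta$. Then Algorithm 2 finds an $\epsilon$-solution of* (P) *in*

$$O\Big(\sqrt{n(1+\kappa_k)}\ (9\log_2\Gamma)^k\ \log\frac{\Gamma\max\{(x^0)^Ts^0,\|r^0\|\}}{\epsilon}\Big)$$

*inner iterations. The implied constant is absolute.*

*Proof* Correctness is Lemma 4.4. Initially $\mu\le\Gamma$, and each main iteration divides $\mu$ by $4\Gamma$. So there are at most

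$$4+\frac{\log(\Theta/\epsilon)}{\log\Gamma}$$

main iterations.

A call at level $j<k$ makes $2+\lceil8\log_2\Gamma\rceil\le9\log_2\Gamma$ calls at level $j+1$. Hence a main iteration runs Algorithm 1 at most $(9\log_2\Gamma)^k$ times.

Each run has $m=4n$, initial products in $[\Gamma^5,\Gamma^6]$ and $\mu^*=3/\Gamma$. By Theorem 2.1, it takes $O(K_k\sqrt n\log\Gamma)$ inner iterations. Multiplying the three bounds proves the theorem. □

The scaling step costs $O((k+1)n^3)$ operations, and each evaluation adds $O(n^2)$. The total work is thus $O(n^3)$ times the bound of Theorem 4.1.

### 4.4 Pairs with One Negative Direction

The *index* of $(Q,R)$ is the largest dimension of a subspace of $\{(u,w):Qu+Rw=0\}$ on which $u^Tw$ is negative definite. Monotone pairs have index zero. For the standard LCP $s=Mx+q$, the index is the number of negative eigenvalues of $M+M^T$.

**Corollary 4.1** *Let $(Q,R)$ be a $P_*(\kappa)$-pair of index at most one, with $\kappa$ known. Suppose that (4) holds and $0<\epsilon\le\Theta$. Then a chain of length at most one ending in a monotone pair can be computed in $O(n^3)$ operations, and Algorithm 2 finds an $\epsilon$-solution in*

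$$O\Big(\sqrt n\,\log\big(n(2+\kappa)\big)\,\log\frac{n(2+\kappa)\Theta}{\epsilon}\Big)$$

*inner iterations.*

*Proof* Let $A$ be as in (2), and put $G:=I-A^TA$. If $Qu+Rw=0$ and $\xi=u+w$, then $4u^Tw=\xi^TG\xi$. Hence $G$ has at most one negative eigenvalue. Symmetric elimination either shows that $G$ is positive semidefinite or finds $p$ with $p^TGp<0$. In the first case the pair is monotone, and we take $k=0$.

In the second case, let $a:=Gp$. If some $\xi\perp a$ had $\xi^TG\xi<0$, then $G$ would be negative definite on the plane spanned by $p$ and $\xi$. Thus $\|A\xi\|\le\|\xi\|$ for all $\xi\perp a$. It follows that $A':=A(I-aa^T/a^Ta)$ has norm at most one. Therefore

$$Q_1:=\tfrac12(Q-R)(I-A'),\qquad R_1:=-\tfrac12(Q-R)(I+A')$$

form a monotone pair. The same formulas with $A$ in place of $A'$ give $Q$ and $R$. Since $A-A'$ has rank at most one, so does $[Q\ R]-[Q_1\ R_1]$. Now apply Theorem 4.1 with $k=1$ and $\kappa_1=0$. □

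For a sufficient rational matrix, $\log(2+\kappa)$ can be taken polynomial in the input length [10]. The same is true of $\log\rho_p$ and $\log\rho_d$ for a solvable rational LCP. For such standard LCPs of index one, the number of inner iterations is therefore polynomial in the input length and $\log(1/\epsilon)$.

### 4.5 Two Examples

The first example shows that Corollary 4.1 does not follow from bounds in terms of the optimized handicap.

**Proposition 4.1** *For every integer $N\ge3$ there is a $4\times4$ P-matrix $M$ of index one, with entries in $\{0,\pm1,\pm N\}$, such that the handicap $\kappa$ of $DM$ satisfies $1+4\kappa\ge N^2/8$ for every positive diagonal $D$.*

*Proof* Let

$$M=\begin{pmatrix}B&C\\-C^T&C\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\-N&1\end{pmatrix},\qquad C=\begin{pmatrix}1&N\\-N&1\end{pmatrix}.$$

The symmetric part of $M$ has eigenvalues $1\pm N/2,1,1$, so the index is one. A principal submatrix that omits row 1 or row 2 has symmetric part $I$, and hence a positive determinant. The other four principal minors are $1$, $2$, $2+2N^2$ and $4+4N^2$. So $M$ is a P-matrix, and in particular it is sufficient [1].

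For $u=(1,N/2,0,0)$, the products $u_i(Mu)_i$ are $(1,-N^2/4,0,0)$. For $u=(p,C^{-1}C^Tp)$ with $p=(N/4,1)$, they are $(-N^2/8,2,0,0)$. Therefore

$$1+4\kappa\ge\frac{D_{22}}{D_{11}}\cdot\frac{N^2}4\qquad\text{and}\qquad 1+4\kappa\ge\frac{D_{11}}{D_{22}}\cdot\frac{N^2}{16}.$$

Multiplying these inequalities proves the claim. □

The second example shows that Corollary 4.1 cannot be obtained by a sharper analysis of feasible path-following with straight steps. It borders Murty's matrix [16] by one variable. Counting the segments of a trajectory follows the approach of [17].

**Proposition 4.2** *For $n\ge4$, consider the LCP given by $s_1=x_1$ and*

$$s_i=x_i+2\sum_{1<j<i}x_j+n2^nx_1-2n(2^{n-1}-2^{n-i}),\qquad 2\le i\le n.$$

*It has index one and handicap at most $n^24^{n-2}$. Every piecewise linear path of feasible points that starts where $xs=e$, keeps $x^Ts\le n$ and ends with $x^Ts\le1/4$ has at least $2^{n-3}$ segments.*

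*Proof* Let $M$ be the matrix of the problem, and let $S:=\sum_{i\ge2}x_i$. Then

$$x^TMx=x_1^2+n2^nx_1S+S^2\ge-n^24^{n-1}x_1^2 .$$

This form has exactly one negative eigenvalue. Since $x_1(Mx)_1=x_1^2$, the bound on the handicap follows.

For a feasible point, put $u_i:=s_i-x_i$. Then $u_2=2n\,2^{n-2}(2x_1-1)$ and

$$u_{i+1}=|u_i|-2n\,2^{n-i-1}+2\min\{x_i,s_i\},\qquad 2\le i<n.$$

Without the last term, the numbers $u_i/(2n\,2^{n-i})$ would be the iterates of $2x_1-1$ under the map $a\mapsto2|a|-1$. In that case $u_n$ would take the values $\pm2n$ alternately at the points $x_1=l\,2^{2-n}$, $l=0,\dots,2^{n-2}$. The omitted terms change $u_n$ by at most

$$2\sum_{i=2}^{n-1}\sqrt{x_is_i}\le2\sqrt{(n-2)n}<2n .$$

Along the path, $x_1$ moves from 1 to at most $1/2$. Hence the linear function $u_n$ changes sign at least $2^{n-3}$ times, which requires as many segments. □

Here $\rho_p=\rho_d=n2^n$ is admissible, and Corollary 4.1 gives $O(n^{3/2}(n+\log(1/\epsilon)))$ inner iterations for $\epsilon\le1$. The example is triangular, so it is hard for path-following but not hard in itself.

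## 5 Conclusions

We have shown that the iteration bound of an infeasible IPM for the HLCP can be governed by the handicap of a modified pair. Each rank-one modification that preserves sufficiency costs one logarithmic factor, and the dependence on $\log(1/\epsilon)$ stays linear. For sufficient pairs of index one, the factor $n(1+\kappa)^2$ of [5] becomes $\sqrt n\log(n(2+\kappa))$, apart from an additive term of the same logarithmic size in the accuracy factor.

The result has limits. Without a short chain, the exponent $1/2$ of the handicap obtained in [8] is not improved. The inner steps are damped rather than full Newton steps, and we have not analyzed bit complexity. A pair of index $k$ can be made monotone by $k$ rank-one modifications, but for $k\ge2$ we cannot guarantee that the intermediate pairs are sufficient. We do not know whether every fixed index admits a bound that is polylogarithmic in the handicap.
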